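# Complexity of Boolean-Closed Fragments of First-Order Logic: The Polynomial-Time Frontier of Model Checking under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined complexity of model checking when relations have unbounded arity, are given as lists of tuples, and may be negated freely. We consider the fragments of first-order logic that prescribe how variables are quantified, guarded and passed to atoms, but leave Boolean combinations unrestricted. To each such fragment we assign a *width*, defined by fractional edge covers. First, we prove that model checking is in PTime if the width is finite and, assuming the Exponential Time Hypothesis (ETH), is not in PTime otherwise. Secondly, assuming the Strong ETH, we prove that the width is the optimal exponent of the size of the model among algorithms polynomial in the formula. This requires a second parameter, the breadth, to be finite, as it is for the finite-variable, guarded and fluted fragments. Thirdly, for unguarded fragments specified by finite automata, we prove unconditionally that model checking is in PTime or PSpace-complete, and that the dividing condition is decidable. As an application, we classify polyadic Boolean modal logics extended with standard relation operators.

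## 1 Introduction

Model checking for first-order logic is PSpace-complete when both the sentence and the model belong to the input. Two classical restrictions bring it down to PTime. One bounds the number of variables [20], and the other requires quantifiers to be guarded by a bounded number of atoms [3, 9]. In both cases each subformula has to be evaluated on only polynomially many assignments.

Jaakkola [13] found a tractable logic which obeys neither restriction. In the polyadic Boolean modal logic $\mathrm{PML}(p,s,\neg,\cap)$ one can quantify over the complement of a relation of arbitrary arity, and this complement can be exponentially larger than the input. Its model checking problem is nevertheless in PTime. He pointed out that few natural logics are known to share this property, which raises the general question of **which fragments of first-order logic have polynomial-time model checking**.

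We answer this question, under ETH, for *Boolean-closed* fragments. Such a fragment is given by an arbitrary class of *patterns*. A pattern is a tree which records the variables that are quantified at each level and the sets of variables that occur in guards and atoms. Under each guarded quantifier, any Boolean combination of permitted subformulas is permitted. The finite-variable and guarded fragments are of this form. So is fluted logic, apart from the order of arguments.

We define the width $w$ of a fragment and prove the following results, where $m$ is the length of the sentence and $N$ the size of the model.

1. If $w$ is finite, then model checking takes time $(mN)^{O(w^3)}$. If $w$ is infinite, then it is not in PTime unless ETH fails (Theorems 6 and 11).
2. If the breadth of the fragment is also finite, then model checking takes time $m^{O(1)}N^w$, up to logarithmic factors. Under the Strong ETH, no exponent $c$ with $1\le c<w$ is possible. The breadth is finite for every single pattern, and for every fragment of finite width whose quantifiers have only unary guards.
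3. For unguarded fragments specified by finite automata, model checking is in PTime or PSpace-complete, according to a decidable criterion (Theorem 14).

The upper bounds allow negation and counting, whereas the lower bounds in the first two results use only $\exists$, $\wedge$ and $\vee$. Thus, under ETH, adding negation, universal quantification and counting never destroys the tractability of a fragment that is already closed under conjunction and disjunction. Jaakkola's logic has width one, and so does fluted logic with any number of variables. We also determine which of the standard relation operators of [12, 14] can be added to his logic (Theorem 16).

The closest classification theorems concern fixed-parameter tractability. Chen [7] classified the graph-like sets of first-order sentences of *bounded* arity. Marx [16] classified the hypergraph classes of *conjunctive queries* of unbounded arity. Marx also explained that padding is an obstacle to classifying polynomial time. Boolean closure removes this obstacle, since a fixed pattern already admits arbitrarily long sentences. Our theorem does not subsume theirs, and its dividing line is different: monadic logic is fixed-parameter tractable but has infinite width.

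Negated atoms of unbounded arity have been studied mainly in conjunctive queries [4, 5, 8, 15, 21]. Like our width, the signed hyperorder width of [5, 8] maximizes a cover number over subsets of the atoms. Those works do not treat nested negation or arbitrary Boolean combinations. Exponents for finite-variable logics are studied in [17, 22], where the running time may be exponential in the formula and smaller exponents become possible.

Our algorithm represents each subformula as an integer linear combination of partial assignments. This representation survives both complementation and summation over a variable. The main difficulty is to keep it small when exponentially many different sets of variables are relevant, and we resolve this with a sampling lemma. We rely on the known bounds and algorithms for fractional covers [1, 10, 18]. Generating unions of sets from few members by means of private elements is an idea familiar from mim-width and coverwidth [2, 6]. Our lower bound combines the product instances of [1] with the splitting of propositional variables used in [19].

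Section 2 defines patterns and their width. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats fragments given by automata, and Section 6 returns to polyadic modal logics.

## 2 Preliminaries

Vocabularies are relational and are part of the input. Equalities count as atoms, and every atom contains a variable. Models are finite and are given in the *list encoding* of [13]: the size of the domain in unary, followed by the tuples of each relation. We write $N$ for the length of this encoding and $m$ for the length of the formula. Thus every atom has at most $N$ satisfying assignments. Running times refer to random access machines, and $\tilde O$ hides powers of $\log N$.

ETH states that for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. The Strong ETH (SETH) states that for every $\delta<1$ the same is true of $k$-SAT for some $k$ [11].

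Let $\mathcal E$ be a finite family of finite sets and let $Z\subseteq\bigcup\mathcal E$. A *fractional cover* of $Z$ gives nonnegative weights to the members of $\mathcal E$ so that, for each element of $Z$, the members containing it have total weight at least one. The least total weight of a cover is denoted by $\rho^*(Z;\mathcal E)$. An $\mathcal E$-*packing* is a nonnegative weighting $\mu$ of the elements such that $\mu(e):=\sum_{v\in e}\mu(v)\le1$ for all $e\in\mathcal E$. By linear programming duality,
$$\rho^*(Z;\mathcal E)=\max\{\mu(Z)\mid \mu\text{ is an }\mathcal E\text{-packing}\}.$$

For assignments, $\kappa\subseteq a$ means that $a$ extends $\kappa$. An assignment $\kappa$ is *compatible* with an atom if some satisfying assignment of the atom agrees with $\kappa$ on their common variables. We use the following known result, applied to the projections of the atoms onto $Z$.

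**Proposition 1** ([1, 10, 18]). *Consider atoms of total length at most $m$, and let $\mathcal E$ be the family of their variable sets. Suppose that $\rho^*(Z;\mathcal E)\le\rho$, where $\rho\geq 1$. Then at most $N^\rho$ assignments with domain $Z$ are compatible with all the atoms, and they can be listed in time $m^{O(1)}\tilde O(N^\rho)$.*

**Definition 2.** A *pattern* is a finite rooted tree in which each node $t$ carries a finite set $X_t$ of variables and a family $E_t$ of *guard sets*. The sets $X_t$ are pairwise disjoint and not all empty. Let $V_t$ be the union of the sets $X_u$ over $t$ and its ancestors. We require that the guard sets in $E_t$ are nonempty subsets of $V_t$ and that $X_t\subseteq\bigcup E_t$. A pattern is *plain* if all guard sets at non-leaf nodes are singletons.

The $t$-*formulas* are defined recursively. They have the form
$$\exists X_t\,(\Gamma\wedge\beta),\qquad \Gamma=\bigwedge_{e\in E_t}\alpha_e .$$
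Here $\alpha_e$, a *guard*, is an atom whose variable set is $e$. The *body* $\beta$ is a Boolean combination of $\top$, of atoms whose variable sets belong to $E_t$, and of $u$-formulas for children $u$ of $t$. Each child may be used any number of times, with different relation symbols. The guards need not contain the free variables of the body.

For a class $\mathcal P$ of patterns, $\mathrm{FO}(\mathcal P)$ is the set of root formulas of its members. These sets are the *Boolean-closed fragments*. We write $\mathrm{EP}(\mathcal P)$ for the sentences of $\mathrm{FO}(\mathcal P)$ whose only connectives are $\wedge$ and $\vee$.

Every first-order sentence has a plain *standard pattern*. Rename the bound variables apart, eliminate $\forall$, and read $\exists x\,\psi$ as $\exists x\,(x=x\wedge\psi)$. Regard each original atom as the guard of a leaf that binds no variables, and add a root without variables or guards.

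To include counting, we also define $t$-*terms*. They have the form $\sum_{X_t:\Gamma}\beta$, with $\Gamma$ as above. The body $\beta$ is now built from binary-coded integers, atoms with variable sets in $E_t$, and $u$-terms for children $u$, using $+$, $\times$ and $\mathrm{pos}$. Atoms have value $0$ or $1$, and $\mathrm{pos}(z)$ is $1$ if $z>0$ and $0$ otherwise. The sum ranges over the values of $X_t$ that satisfy $\Gamma$. Formulas translate into terms by reading $\wedge$ as $\times$, negation as $z\mapsto 1-z$, and $\exists$ as $\mathrm{pos}\sum$.

**Definition 3.** If $u$ is $t$ or a descendant of $t$, let $Y_t(u)$ be the set of variables in $V_t$ that occur in a guard set on the path from $t$ to $u$, endpoints included. A $t$-*cone* $S$ is a nonempty union of such paths. Put $Y(S)=\bigcup_{u\in S}Y_t(u)$, and let $E(S)$ consist of the guard sets at the nodes of $S$ and at the ancestors of $t$.

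The *width* of a pattern is
$$\max_{t}\ \max_{S\text{ a }t\text{-cone}}\ \rho^*(Y(S);E(S)).$$
Its *breadth* is the least $b\ge1$ such that every $t$-cone $S$ contains nodes $u_1,\dots,u_b$ with $Y(S)=Y_t(u_1)\cup\dots\cup Y_t(u_b)$. The width and breadth of a class are the suprema over its members.

Intuitively, $Y(S)$ is the set of variables that the body at $t$ can inspect through the subformulas in $S$. The width is always at least one. The breadth of a single pattern is at most its number of nodes.

**Lemma 4.** *The breadth of a plain pattern is at most its width.*

*Proof.* Let $S$ be a $t$-cone with $Y(S)\ne\emptyset$, and take a minimal set of nodes $u_1,\dots,u_b\in S$ with $Y(S)=\bigcup_iY_t(u_i)$. Each $Y_t(u_i)$ contains a variable $v_i$ that lies in none of the others. Let $S'$ be the union of the paths from $t$ to the $u_i$. A guard set in $S'$ contains at most one $v_i$, and the guard sets above $t$ are singletons. Giving weight one to each $v_i$ therefore defines an $E(S')$-packing, so the width is at least $b$. ∎

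**Example 5.**

1. The standard pattern of an $\mathrm{FO}^k$-sentence has width at most $k$, since $|Y(S)|\le k$.
2. In the $k$-guarded fragment [9], at most $k$ guards together contain all free variables of the body. Hence $Y(S)=\bigcup E_t$, the breadth is one, and the width is at most $k$. Three guards forming a triangle give width $3/2$.
3. In fluted logic, an atom in the scope of $x_1,\dots,x_d$ uses a suffix of this list. At a quantifier node $t$, all guard sets of a cone therefore meet $V_t$ in suffixes. The longest of them covers $Y(S)$, so the width is one.
4. A chain of $n$ unguarded quantifiers, followed by a unary atom for each variable, has width $n$.
5. Consider $\exists\bar x\,(R(x_1,\dots,x_n)\wedge\exists y\,(D(y)\wedge\beta))$, where $\beta$ uses atoms on the pairs $\{x_i,y\}$. Its pattern has width at most $2$ and breadth $n$. Thus finite width does not imply finite breadth.

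## 3 Model checking problem of fragments of finite width

In this section we prove the upper bounds.

**Theorem 6.** *Let $\mathcal P$ have finite width $w$. The value of a root term of $\mathcal P$, and hence the truth value of a sentence of $\mathrm{FO}(\mathcal P)$, can be computed*

1. *in time $(mN)^{O(w^3)}$;*
2. *in time $m^{O(b)}\tilde O(N^w)$, if $\mathcal P$ has finite breadth $b$.*

The algorithm is not given a pattern and works directly with the input term. Replace each atom in a body by a sum over no variables, with that atom as its guard and with body $1$. Then rename the bound variables apart. The occurrences of sums now form a tree, and in this section *node* means a node of this tree.

This tree has width at most $w$ and breadth at most $b$. Indeed, a cone starting at a new leaf is covered by its only guard. In any other cone, the new leaves only repeat guard sets of their parents. The remaining nodes map onto a cone of the original pattern, and the map preserves the intersections of the guard sets with $V_t$.

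We write $\tau_t$ for the term at $t$ and $\beta_t$ for its body. An assignment with domain $V_t$ is *admissible at $t$* if it satisfies the guards at $t$ and at all ancestors of $t$.

Fix $t$ and an assignment $\kappa$ whose domain is a subset of $V_t$. A node $u$ at or below $t$ is *live under $\kappa$* if $Y_t(u)\subseteq\operatorname{dom}\kappa$ and $\kappa$ is compatible with every guard on the path from $t$ to $u$. This depends only on the restriction of $\kappa$ to $Y_t(u)$. If $t$ is live, then the live nodes form a cone $S$, and we define
$$\mathrm{key}(\kappa)=\kappa|_{Y(S)}.$$
The same nodes are live under $\kappa$ and under $\mathrm{key}(\kappa)$.

A *state* at $t$ is an assignment $\kappa$ under which $t$ is live and which satisfies $\mathrm{key}(\kappa)=\kappa$. A state is defined on all of $X_t$ and satisfies the guards at $t$. Since live nodes stay live under extensions, every state $\kappa$ and every admissible $a$ satisfy
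$$\kappa\subseteq a\iff\kappa\subseteq\mathrm{key}(a).\tag{1}$$

A set $K_t$ of states is *complete* if it contains $\mathrm{key}(a)$ for every $a$ admissible at $t$.

**Lemma 7.** *Suppose that for each node $t$ we are given a complete set $K_t$ of at most $M$ states, which have at most $D$ different domains. Then the input term can be evaluated in time $MD\,(m+\log M+\log N)^{O(1)}$.*

*Proof.* Working from the leaves upwards, we compute integers $c_t(\kappa)$, for $\kappa\in K_t$, such that
$$\beta_t(a)=\sum_{\kappa\in K_t,\ \kappa\subseteq a}c_t(\kappa)\qquad\text{for all }a\text{ admissible at }t.\tag{2}$$

First we note a consequence of (2). Let $\kappa^-$ be $\kappa$ with the variables of $X_t$ removed. Let $a$ be admissible at the parent of $t$, or empty if $t$ is the root. A state $\kappa$ with $\kappa^-\subseteq a$ is contained in exactly one extension of $a$ to $X_t$, and this extension is admissible. The other states are contained in no extension. Summing (2) over the admissible extensions gives
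$$\tau_t(a)=\sum_{\kappa\in K_t,\ \kappa^-\subseteq a}c_t(\kappa).\tag{3}$$
At the root, this is the required value.

Suppose now that the coefficients are known for all children $u$ of $t$. For $\kappa\in K_t$, let $\mathrm{val}(\kappa)$ be the value of $\beta_t$ when each $\tau_u$ is replaced by
$$\sum_{\lambda\in K_u,\ \lambda^-\subseteq\kappa}c_u(\lambda).\tag{4}$$

We claim that $\mathrm{val}(\mathrm{key}(a))=\beta_t(a)$ for admissible $a$. By (3), it suffices to show that $\lambda^-\subseteq a$ implies $\lambda^-\subseteq\mathrm{key}(a)$. Let $v$ be live under the state $\lambda$ at $u$. For each guard on the path from $u$ to $v$, its variables in $V_t$ lie in the domain of $\lambda^-$. Hence $a$ is compatible with these guards. It also satisfies the guards at $t$, so $v$ is live under $a$. It follows that
$$Y_u(v)\cap V_t\subseteq Y_t(v)\subseteq\operatorname{dom}\mathrm{key}(a).$$
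The union of the sets on the left, over all such $v$, is $\operatorname{dom}\lambda^-$. This proves the claim.

We now apply Möbius inversion. In order of increasing domain size, put
$$c_t(\kappa)=\mathrm{val}(\kappa)-\sum_{\kappa'\in K_t,\ \kappa'\subsetneq\kappa}c_t(\kappa').\tag{5}$$
By (1) and completeness, the right-hand side of (2) equals $\mathrm{val}(\mathrm{key}(a))$. Thus (2) holds.

For the running time, we first add up the coefficients $c_u(\lambda)$ that have the same $\lambda^-$, and we keep all tables sorted. Each sum in (4) and (5) then takes at most $D$ lookups, one for each domain.

It remains to bound the integers. Induction on (5) gives
$$|c_t(\kappa)|\le(D+1)^{|\operatorname{dom}\kappa|}\max_{\kappa'\in K_t}|\mathrm{val}(\kappa')|,$$
and we may assume $D\le2^m$. Each child occurs exactly once in $\beta_t$. Hence the maximal bit length at $t$ exceeds the sum of those at its children by at most $m^{O(1)}(1+\log M)$. Adding over the tree gives a bound of the same form. ∎

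We are left with the task of finding small complete sets. This is easy when the breadth is finite.

**Lemma 8.** *If the breadth is at most $b$, then complete sets with $M\le m^bN^w$ and $D\le m^b$ can be computed in time $m^{O(b)}\tilde O(N^w)$.*

*Proof.* Consider each $t$-cone $S$ that is a union of at most $b$ paths. Using Proposition 1, list the assignments on $Y(S)$ that are compatible with the guards in $S$ and above $t$. Each of them is a state, because all nodes of $S$ are live under it. If $a$ is admissible, then its cone of live nodes contains such an $S$ with $Y(S)=\operatorname{dom}\mathrm{key}(a)$. Hence $\mathrm{key}(a)$ is listed. ∎

Lemmas 7 and 8 prove the second part of Theorem 6.

In general there can be exponentially many sets $Y(S)$, as in Example 5(5), and each can have its own fractional cover. We show that every $Y(S)$ is generated by boundedly many paths, up to a remainder that is cheaply covered by the guards at and above $t$. The proof is a leave-one-out argument of the kind used in learning theory.

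**Lemma 9.** *Let $w\ge1$ be an integer and put $k=w^2+w+1$. Let $\mathcal G$ be a family of subsets of a finite set $V$ with union $V$, and let $\mathcal Y$ be a nonempty family of subsets of $V$. Suppose that*
$$\rho^*\Big(\bigcup\mathcal Y';\ \mathcal G\cup\mathcal Y'\Big)\le w\qquad\text{for every }\mathcal Y'\subseteq\mathcal Y.\tag{6}$$
*Then there are $Y_1,\dots,Y_{k-1}\in\mathcal Y$ such that*
$$\rho^*\Big(\bigcup\mathcal Y\setminus(Y_1\cup\dots\cup Y_{k-1});\ \mathcal G\Big)\le k.$$

*Proof.* Suppose not. For each sequence of $k-1$ members of $\mathcal Y$, we can then fix a $\mathcal G$-packing of total mass exactly $k$ which is supported on $\bigcup\mathcal Y$ and vanishes on the members of the sequence.

Let $\gamma$ be a fractional cover of $\bigcup\mathcal Y$ by $\mathcal G\cup\mathcal Y$ of weight at most $w$. Each of the fixed packings $\mu$ satisfies
$$k\le\sum_{e\in\mathcal G\cup\mathcal Y}\gamma(e)\mu(e)\le w+\sum_{Y\in\mathcal Y}\gamma(Y)\mu(Y).$$
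In particular, $\gamma$ does not vanish on $\mathcal Y$. If $Y\in\mathcal Y$ is drawn with probability proportional to $\gamma(Y)$, then
$$\mathbb E[\mu(Y)]\ge\frac{k-w}{w}>w.$$

Draw $Y_1,\dots,Y_k$ independently in this way. Let $\mu_i$ be the packing fixed for the sequence with $Y_i$ omitted. It is independent of $Y_i$, so $\mathbb E[\mu_i(Y_i)]>w$. Let $\mu_i'$ agree with $\mu_i$ on $Y_i$ and vanish elsewhere, and put
$$\bar\mu=\frac1k\sum_{i=1}^k\mu_i'.$$
The expected total mass of $\bar\mu$ exceeds $w$.

On the other hand, $\bar\mu$ is always a $\mathcal G$-packing supported on $Y_1\cup\dots\cup Y_k$. Since $\mu_j$ vanishes on $Y_i$ for $j\ne i$, we also have $\bar\mu(Y_i)=\mu_i(Y_i)/k\le1$. By (6) for $\mathcal Y'=\{Y_1,\dots,Y_k\}$, the total mass of $\bar\mu$ is always at most $w$. This is a contradiction. ∎

**Lemma 10.** *If the width is at most $w$, then complete sets can be computed in time $(mN)^{O(w^3)}$.*

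*Proof.* Round $w$ up to an integer, let $k$ be as in Lemma 9, and fix $t$. Let $\mathcal G$ consist of the guard sets at and above $t$, and write $g(Z)=\rho^*(Z;\mathcal G)$.

The family of all sets $Y_t(u)$ satisfies (6). To see this, take a nonempty subfamily and the cone $S$ formed by the corresponding paths. The intersection of any guard set in $S$ with $V_t$ lies in a member of the subfamily. In an optimal cover of $Y(S)$ we can move the weight of the guard set to that member.

For each sequence $u_1,\dots,u_{k-1}$ of nodes at or below $t$, let $S$ be the union of the paths to them, and define
$$B=Y(S),\qquad \mathcal Y_B=\{Y_t(u)\mid g(Y_t(u)\setminus B)\le k\},\qquad Z=\bigcup\mathcal Y_B.$$
The set $Z$ contains $B$ and can be computed by linear programming.

If $\mu$ is a $\mathcal G$-packing supported on $Z\setminus B$, then $\mu/k$ is a $(\mathcal G\cup\mathcal Y_B)$-packing. By (6), it follows that $g(Z\setminus B)\le kw$. Consequently
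$$\rho^*(Z;E(S))\le w+kw.$$
Using Proposition 1, we list the assignments on $Z$ that are compatible with the guards in $S$ and above $t$. The node $t$ is live under each of them, and we add their keys to $K_t$. There are at most $m^{k-1}$ sequences, so the running time is as claimed.

To prove completeness, let $a$ be admissible. Apply Lemma 9 to the family of the sets $Y_t(u)$ with $u$ live under $a$. We obtain live nodes $u_1,\dots,u_{k-1}$ such that $Y_t(u)\in\mathcal Y_B$ for every live $u$. Thus $Z$ contains the domain of $\mathrm{key}(a)$. The assignment $a|_Z$ is listed for this sequence, and its key is $\mathrm{key}(a)$. ∎

Applying Lemma 7 with $D=M$ completes the proof of Theorem 6.

## 4 Model checking problem of fragments of large width

We next show that the width also bounds the complexity from below, even without negation.

**Theorem 11.** *Let $\mathcal P$ have width $w$.*

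1. *If $w$ is infinite, then model checking for $\mathrm{EP}(\mathcal P)$ is not in PTime, assuming ETH. If $\mathcal P$ is recursively enumerable, then the assumption $\mathrm{FPT}\ne\mathrm W[1]$ suffices.*
2. *If $1\le c<w$, then model checking for $\mathrm{EP}(\mathcal P)$ cannot be solved in time $m^{O(1)}N^c$, assuming SETH.*

Both parts follow from one reduction.

**Lemma 12.** *Let $P$ be a pattern of width $w$. Given a propositional formula $F$ in negation normal form with $n$ variables, one can construct a sentence $\varphi\in\mathrm{EP}(\{P\})$ and a model $\mathfrak A$ such that $\mathfrak A\models\varphi$ if and only if $F$ is satisfiable. The sentence has length at most $C_P|F|^{O(1)}$, and the construction takes time $C_P|F|^{O(1)}2^{n/w}$, where $C_P$ is computable from $P$.*

*Proof.* Choose a $t$-cone $S$ and an $E(S)$-packing $\mu$ of mass $w$ supported on $Y(S)$. Only the nodes in $S$ and above $t$ will be used.

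Distribute the variables of $F$ among the variables of the pattern so that $v$ receives at most $\lceil\mu(v)n/w\rceil$ of them. Let $D_v$ be the set of truth assignments to the share of $v$. This is a singleton if the share is empty. The domain of $\mathfrak A$ is the disjoint union of the sets $D_v$. For $e\in E(S)$ put
$$R_e=\prod_{v\in e}D_v.$$
Since $\mu(e)\le1$, this relation has at most $2^{|e|}2^{n/w}$ tuples. Write $\Gamma_u=\bigwedge_{e\in E_u}R_e(e)$, where the variables of $e$ are listed in a fixed order.

Let $\ell$ be a literal of $F$ whose variable belongs to the share of $v$. Since $v\in Y(S)$, there is a path $t=u_0,\dots,u_r$ in $S$ and a set $e\in E_{u_r}$ with $v\in e$. Let $R_\ell$ consist of the tuples of $R_e$ whose $v$-coordinate makes $\ell$ true, and define
$$\psi_\ell=\exists X_{u_1}\big(\Gamma_{u_1}\wedge\dots\wedge\exists X_{u_r}(\Gamma_{u_r}\wedge R_\ell(e))\dots\big).$$
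For $r=0$ this is the atom $R_\ell(e)$. Let $\beta$ be obtained from $F$ by replacing each $\ell$ with $\psi_\ell$. If $t_0,\dots,t_q=t$ is the path from the root to $t$, put
$$\varphi=\exists X_{t_0}\big(\Gamma_{t_0}\wedge\dots\wedge\exists X_{t_q}(\Gamma_{t_q}\wedge\beta)\dots\big).$$

The guards on this path hold exactly when each $v\in V_t$ takes a value in $D_v$. Such assignments correspond bijectively to the truth assignments of $F$. Under any of them, the guards inside $\psi_\ell$ are satisfied exactly by giving each newly bound variable $v$ the unique value in $D_v$. Hence $\psi_\ell$ holds exactly when $\ell$ is true, and $\mathfrak A\models\varphi$ exactly when $F$ is satisfiable. ∎

*Proof of Theorem 11.* Suppose that model checking takes time $m^{O(1)}N^c$, where $c\ge1$, and fix $P\in\mathcal P$ of width $w'$. For every fixed $k$, Lemma 12 solves $k$-SAT in time $n^{O(1)}2^{cn/w'}$. If $w'$ can be chosen arbitrarily large, then ETH fails. If it can be chosen larger than $c$, then SETH fails.

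Finally, let $\mathcal P$ be recursively enumerable and of infinite width. The existence of a $k$-clique in a graph with $r$ vertices is expressed by a propositional formula of polynomial size with $k\lceil\log_2 r\rceil$ variables. We enumerate $\mathcal P$ until we find a pattern of width at least $k$, and apply Lemma 12. Polynomial-time model checking would then make the clique problem fixed-parameter tractable. ∎

**Corollary 13.** *Let $\mathrm{EP}(\mathcal P)\subseteq\Phi\subseteq\mathrm{FO}(\mathcal P)$. Assuming ETH, model checking for $\Phi$ is in PTime if and only if $\mathcal P$ has finite width. Assuming SETH, if $\mathcal P$ has finite width and finite breadth, then its width is the infimum of the numbers $c\ge1$ for which the problem can be solved in time $m^{O(1)}N^c$.*

## 5 Model checking problem of regular fragments

In an arbitrary class, patterns of large width may be hard to find, which is why Theorem 11 does not assert NP-hardness. We now show that finite-state definitions give a sharper dichotomy.

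Let $\Sigma$ be a finite alphabet, and consider ordinary first-order sentences whose quantifiers are labelled by letters of $\Sigma$. The *address* of an occurrence of an atom is a word over $\Sigma\times\{0,1\}$. It lists the labels of the quantifiers above the atom, outermost first, and *marks* with $1$ those that bind a variable of the atom. For a language $L$, let $\mathrm{FO}[L]$ consist of the sentences that can be labelled so that all addresses belong to $L$. No guards are assumed here.

For example, $\mathrm{FO}^k$ is obtained by using the $k$ variable names as labels and allowing only the last occurrence of each label to be marked. With a single label, $0^*1^*$ describes the variable sets of fluted logic, and $1^*0^*$ those of ordered logic.

Let $L'$ be the set of prefixes of words in $L$. A $k$-*matching* consists of words $z^1,\dots,z^k\in L'$ with the same sequence of labels, and positions $j_1<\dots<j_k$, such that $j_l$ is marked in $z^i$ exactly when $i=l$. Let $\nu(L)$ be the supremum of the numbers $k$ for which a $k$-matching exists.

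**Theorem 14.** *Let $L$ be regular. If $\nu(L)$ is finite, then model checking for $\mathrm{FO}[L]$ is in PTime. Otherwise it is PSpace-complete, already on two-element models. Given an automaton for $L$, it is decidable whether $\nu(L)$ is finite.*

For instance, $\nu(0^*1^*\cup1^*0^*)=2$, so fluted and ordered atoms can be mixed freely without losing tractability. The proof rests on a pumping argument.

**Lemma 15.** *From an automaton for $L$ one can compute a number $k_0$ with the following property. If a $k_0$-matching exists, then $k$-matchings exist for all $k$ and, for fixed $L$, can be constructed in time polynomial in $k$.*

*Proof.* Let $\eta$ be a morphism into a finite monoid $\mathcal M$ that recognizes $L'$. By Ramsey's theorem, we can choose $k_0$ so that every colouring of the triples of a $k_0$-element set with $|\mathcal M|^2$ colours has a homogeneous set of size five.

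Take a $k_0$-matching, and let $z^i(a,b]$ be the factor of $z^i$ on the positions $j_a+1,\dots,j_b$. Colour each triple $a<b<c$ by
$$\big(\eta(z^c(a,b]),\ \eta(z^a(b,c])\big).$$
Rename the elements of a homogeneous set as $1,\dots,5$, and let its colour be $(f,g)$. Splitting $z^4(1,3]$ at $j_2$ shows that $f=f^2$. Splitting $z^1(2,4]$ at $j_3$ shows that $g=g^2$.

Put
$$x=z^5(2,4],\qquad y=z^3(2,4],\qquad x'=z^1(2,4].$$
These words have the same labels, and the position coming from $j_3$ is marked only in $y$. Moreover $\eta(x)=f$ and $\eta(x')=g$.

Let $r$ be the prefix of $z^3$ ending at $j_1$. The prefix of $z^3$ ending at $j_5$ lies in $L'$ and has image $\eta(r)\,f\,\eta(y)\,g$. The words
$$r\,x^i\,y\,(x')^{k+1-i}\qquad(1\le i\le k)$$
have the same image, so they also lie in $L'$. They form a $k$-matching, whose positions are the copies of $j_3$ in blocks $2,\dots,k+1$ after $r$. ∎

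*Proof of Theorem 14.* For fixed $k$, the $k$-matchings are recognized by a finite automaton that reads $k$ words in parallel. By Lemma 15, finiteness of $\nu(L)$ therefore reduces to one emptiness test.

Suppose that $\nu(L)$ is finite. Consider a cone at a quantifier node $t$ in the standard pattern of a sentence of $\mathrm{FO}[L]$. The original atoms in the cone meet $V_t$ in the marked positions of words of $L'$, and these words have the same labels. A minimal subfamily of these sets with the same union gives a matching, so it has at most $\nu(L)$ members. Together with the guard of $t$, they cover $Y(S)$. The width is thus at most $\nu(L)+1$, and Theorem 6 applies.

Suppose that $\nu(L)$ is infinite. Membership in PSpace holds for all of first-order logic. For hardness, let $Q_1y_1\dots Q_ky_k\,F$ be a quantified Boolean formula with $F$ in negation normal form. Construct a $k$-matching, and introduce a variable $x_j$ for each position $j$ of its words. Extend each $z^i$ to a word of $L$ by a suffix of bounded length.

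For $c\in\{0,1\}$, let $\psi_{i,c}$ consist of existential quantifiers for the positions of this suffix, followed by an atom $R_{i,c}$ on all marked variables of the extended word. Over the domain $\{0,1\}$, let $R_{i,c}$ contain only the tuple that gives $x_{j_i}$ the value $c$ and all its other variables the value $0$.

Replace the literals $y_i$ and $\neg y_i$ in $F$ by $\psi_{i,1}$ and $\psi_{i,0}$. Quantify the variables $x_j$ in order, using $Q_i$ for $x_{j_i}$ and $\exists$ for the remaining, auxiliary variables. The resulting sentence lies in $\mathrm{FO}[L]$. Its matrix implies $F(x_{j_1},\dots,x_{j_k})$, and is equivalent to it when all auxiliary variables are $0$. Since the auxiliary variables are existential, the sentence is true exactly when the quantified Boolean formula is. ∎

## 6 Model checking problem of $\mathrm{PML}(\mathcal F)$

Finally we apply Theorem 6 to polyadic modal logics. In $\mathrm{PML}(\mathcal F)$, relation terms are built from relation symbols with the operators in $\mathcal F$. The formula $\langle\mathcal R\rangle(\psi_1,\dots,\psi_k)$ holds at a world $x$ if $\mathcal R$ contains a tuple $(x,y_1,\dots,y_k)$ with $\psi_i$ true at $y_i$ for all $i$ [13]. A *graded* modality requires at least a given number of such tuples [12].

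Besides complement $\neg$ and intersection $\cap$ of terms of equal arity, we consider the following operators from [12, 14]:

- the identity relation $e$;
- the cyclic shift $p$, and the swap $s$ of the last two coordinates;
- the operator $I$, which keeps the tuples whose last two coordinates agree and drops one of the two;
- the projection $\exists$, which drops the last coordinate;
- the Cartesian product $J$;
- the suffix intersection $\dot\cap$, which keeps those tuples of the relation of larger arity that have a suffix in the other relation.

**Theorem 16.** *Let $\{\neg,\cap\}\subseteq\mathcal F\subseteq\{\neg,\cap,e,p,s,I,\exists,J,\dot\cap\}$. If $J\in\mathcal F$ or $\{p,\dot\cap\}\subseteq\mathcal F$, then model checking for $\mathrm{PML}(\mathcal F)$ is NP-hard. Otherwise it is in PTime, even with graded modalities. If $\mathcal F$ contains neither $J$ nor $\dot\cap$, then it takes time $m^{O(1)}\tilde O(N)$.*

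*Proof.* For hardness, take the worlds $\{0,1\}$ and the relation $R=\{(1,1)\}$. The full relation of arity $j$ is $U_j=\neg(T_j\cap\neg T_j)$, where $T_j$ is a $j$-ary symbol interpreted as empty. For $1\le i\le n$, there is a term $\mathcal R_i$ of arity $2n+4$ saying that coordinates $2i+1$ and $2i+2$ form a pair in $R$. It is the product of $U_{2i}$, $R$ and $U_{2n-2i+2}$, or alternatively a suitable shift of $U_{2n+4}\mathbin{\dot\cap}R$. A propositional formula $F$ is then satisfiable exactly when $\langle F(\mathcal R_1,\dots,\mathcal R_n)\rangle(\top,\dots,\top)$ holds at $0$.

For the upper bounds, translate each relation term into a first-order formula $\mathcal R(z_1,\dots,z_r)$ by following the definitions of the operators. The list of arguments may contain repetitions. Apart from variables bound inside this formula, each atom uses the variables at some set $Q\subseteq\{1,\dots,r\}$ of positions. Induction on the term gives two cases.

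1. Without $J$ and $\dot\cap$, the set $Q$ contains all positions.
2. Without $J$ and $p$, the set $Q$ is a suffix or a subset of the last two positions. Indeed, this family of sets is preserved by swapping or identifying the last two positions, by dropping the last position, and by adding unused positions in front.

The number of witnesses for $\langle\mathcal R\rangle(\psi_1,\dots,\psi_k)$ at $x$ is
$$\sum_{y_1}\Big(\psi_1(y_1)\times\sum_{y_2}\Big(\psi_2(y_2)\times\cdots\times\sum_{y_k}\big(\psi_k(y_k)\times\mathcal R(x,y_1,\dots,y_k)\big)\cdots\Big)\Big),$$
with guards $y_i=y_i$. A threshold on this number is expressed using $\mathrm{pos}$. The world of evaluation is selected by a unary guard at the root. We obtain a term of polynomial size whose pattern is plain.

Consider a node $t$ that binds $y_i$, and associate with it the list $(x,y_1,\dots,y_i)$. With a node that binds the variable of a projection, associate the argument list of the projected term. Every guard set at or below such a node meets $V_t$ in the empty set, in the variable just bound, or in a set of positions of the associated list of the form described above.

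In the first case, one guard therefore covers $Y(S)$. In the second case, it is covered by the guard with the longest suffix and at most two further guards. The root and the leaves contribute one. The width is thus one in the first case and at most three in the second. Lemma 4 and Theorem 6 complete the proof. ∎

The case $\mathcal F=\{p,s,\neg,\cap\}$ is the upper bound of [13].

## 7 Conclusions

We have shown that, assuming ETH, a Boolean-closed fragment of first-order logic has polynomial-time model checking exactly when its width is finite. The fragments formed by all patterns of width at most $1,2,3,\dots$ are therefore tractable logics, and under ETH every tractable Boolean-closed fragment is contained in one of them. Under SETH and for finite breadth, the width is also the optimal exponent. For regular unguarded fragments, the only alternative to PTime is PSpace-completeness.

Two questions remain open. For classes of finite width and infinite breadth, our bounds on the exponent are $w$ and $O(w^3)$. We do not know whether time $m^{O(1)}N^{w+\varepsilon}$ can always be achieved. It would also be interesting to extend Theorem 14 to finite-state descriptions that include guards, where fractional covers would take the place of matchings.
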